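# Can Any Representation Make Pure Exploitation Efficient? A Curse of Dimensionality for Greedy LSVI under Warm Starts or Adversarial Initial States

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free reinforcement learning; greedy LSVI; linear MDPs; optimistic initialization; decoys; regret lower bounds.

## Summary

Decoys can trap GREEDY-LSVI when it runs on the given features with zero initial values. In tabular problems, slowly decaying optimistic initial values remove the trap. One may therefore hope that some choice of features, ridge penalty and initial values makes the algorithm efficient in linear MDPs. We optimize over all such choices, including infinite-dimensional ones, provided they stay fixed during the run.

If the learner must tolerate an arbitrary warm start, no choice is efficient: regret can stay linear for a number of episodes exponential in the dimension $d$. Without a warm start, we study horizon one, adversarial initial states, and representations that are functions of the given feature vector. There the best regret exponent lies between $1-1/(d-3)$ and $1-1/(d+2)$, and a lookup table attains the upper value. The cause is geometric. To be safe, greedy ridge regression must keep trying actions outside the *convex hull* of its data, even when they lie in the linear span.

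## Contribution(s)

1. We show that every fixed representation of state–action pairs suffers regret $\Omega(\min\{\gamma K,\sqrt{NK}\})$ on a two-action linear MDP built from $N$ feature vectors in convex position with margin $\gamma$ (Theorem 6.1). The initial distribution is fixed, and the learner receives a worst-case warm start of at most $(N+2)K$ genuine samples.
   Context: Saravanan & Salla (2026) prove failure for one representation. Here $N$ can be exponential in $d$ at constant margin.

2. For horizon one and representations that are functions of the feature vector, we remove both the warm start and convex position, allowing instead an adversarial sequence of initial states. Any $N$ points separated by $\delta$ in the maximum norm, together with three reference actions, force regret $\Omega(\min\{\delta K/d,\sqrt{\delta NK}\})$ (Theorem 6.2).
   Context: Optimistic algorithms have regret $\widetilde O(d\sqrt K)$ on these instances (Abbasi-Yadkori et al., 2011).

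3. We prove that GREEDY-LSVI with $N$ aggregation cells of diameter $\delta$ and optimistic initial values has regret $\widetilde O(H^4\sqrt{NK}+H^3\sqrt d\,\delta K)$ in every linear MDP (Theorem 6.3). State aggregation is thus close to the best representation in both settings above.
   Context: The algorithm uses no added bonus, clipping or randomization. The analysis adapts ideas of Lee & Oh (2025) and Zhang et al. (2024).

## Abstract

We study the worst-case regret of GREEDY-LSVI over $K$ episodes of a $d$-dimensional linear MDP when its features, ridge penalty and initial values are chosen freely and then held fixed. Ridge regression depends on the data only through the products of sample counts and residuals. It therefore cannot distinguish many mildly bad outcomes from a few very bad ones, and we use this to construct decoys against every representation. With a fixed initial distribution and a worst-case warm start, every representation has regret $\Omega(K^{1-2/(d-1)})$ on a suitable feature map. With no warm start, horizon one and adversarial initial states, every representation that is a function of the feature vector has regret $\Omega(d^{-3/2}K^{1-1/(d-3)})$. Conversely, optimistically initialized state aggregation achieves $\widetilde O(H^4\sqrt d\,K^{1-1/(d+2)})$ for every horizon $H$. The lower bounds do not cover the case in which there is no warm start and the initial distribution is fixed.

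## 1 Introduction

GREEDY-LSVI fits action values by ridge regression and always plays an action of highest fitted value. Saravanan & Salla (2026) ask when this form of pure exploitation succeeds. They attribute its failures to *decoys*: alternative environments that explain the data of a suboptimal policy and make that policy optimal.

Their linear-regret example has tabular features and zero initial values. With optimistic initial values and a suitable ridge parameter, the same algorithm solves it. This leaves a basic question: *is the failure of pure exploitation a matter of choosing the wrong representation?*

There is much to choose from. One can shift the rewards, lift the features to a kernel space, use any Gaussian-process prior, or linearize a wide network around any initialization. All of these are ridge regression with some features and initial values. A good choice would give efficient learning from regression and greedy action selection alone.

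We show that no good choice exists if the learner must tolerate arbitrary warm starts. For representations that are functions of the feature vector, adversarial initial states have the same effect.

The reason is as follows. Suppose the fit lies above the observed rewards, as it does under optimistic initialization. Lowering those rewards and reducing their sample counts in the right proportion leaves the fit unchanged. An affine reward function that is much lower on the sampled points can be high at a point outside their convex hull. A learner that rejects such a point therefore also rejects it in an environment where it is the better action. Spanning $\mathbb R^d$ takes $d$ points, but approximating a convex hull can take exponentially many.

We develop this into three results. Theorem 6.1 shows that, on features in convex position and with a worst-case warm start, every representation pays the tabular rate. Theorem 6.2 extends the obstruction to arbitrary separated sets, for horizon one, feature-based representations and adversarial initial states. Theorem 6.3 shows that state aggregation nearly matches both bounds.

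## 2 Related work

Greedy methods succeed under diverse or smoothed contexts (Kannan et al., 2018; Bastani et al., 2021), under feature diversity in RL (Civitavecchia & Papini, 2025), and in exogenous MDPs (Liang et al., 2026). Slivkins et al. (2025) introduce decoys and define success as sublinear regret after any warm start, a convention that Theorem 6.1 follows. Saravanan & Salla (2026) study decoys under linear Bellman completeness. These works fix the regression model, whereas we optimize over it.

Optimistic initialization is classical (Sutton & Barto, 2018) and has tabular guarantees (Even-Dar & Mansour, 2001; Szita & Lőrincz, 2008). Machado et al. (2015) implement it by shifting rewards. Rashid et al. (2020) argue and illustrate experimentally that generalization destroys it. Our lower bounds make this tension quantitative for every kernel, under the protocols above. Du et al. (2020) and Lattimore et al. (2020) also use large packings, but their hardness comes from misspecification. Our instances are exactly linear.

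Exponents of the form $(d+1)/(d+2)$ are familiar for bonus-based learning in metric spaces (Sinclair et al., 2019). Our upper bound uses the observation of Lee & Oh (2025) that a bonus of order $1/n$ gives approximate optimism, and the profile-counting method of Zhang et al. (2024). Appendix B borrows the idea of an equilibrium measure from potential theory (Landkof, 1972).

## 3 Preliminaries and setup

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

### 3.1 Linear MDPs, environments, and regret

An episodic MDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, and rewards in $[0,1]$. The reward and next state are independent given the state–action pair. The features $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ are known and have norm at most one.

The MDP is *linear* (Jin et al., 2020) if

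$$r_h(s,a)=\langle\phi_h(s,a),\theta_h\rangle,\qquad P_h(s'\mid s,a)=\langle\phi_h(s,a),\omega_h(s')\rangle, \tag{1}$$

where $\|\theta_h\|_2\le\sqrt d$ and $\|\sum_{s'}g(s')\omega_h(s')\|_2\le\sqrt d$ whenever $\|g\|_\infty\le1$. Linear MDPs are linear Bellman complete, so our lower bounds also apply to that larger class.

An *environment* is a linear MDP together with two further ingredients.

- **A warm start.** This is a fixed, possibly empty, list of triples $(h,s,a)$. For each triple, the learner receives an independent reward and next state from the MDP. These samples incur no regret.
- **Initial states.** These are either i.i.d. from a distribution $\mu$, or a sequence fixed before the run. We call the second case *adversarial*.

With the usual value functions and $\pi^k$ the policy of episode $k$, the expected regret is

$$\mathrm{Reg}(K):=\mathbb E\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(S_{k,1}).$$

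### 3.2 Representations

A *representation* consists of maps $\psi_h$ from $\mathcal S\times\mathcal A$ to a Hilbert space, initial values $q_h:\mathcal S\times\mathcal A\to\mathbb R$, and a ridge parameter $\lambda>0$. We assume no boundedness, smoothness or realizability. The representation is *feature-based* if $\psi_h$ and $q_h$ depend on $(s,a)$ only through $\phi_h(s,a)$.

The representation may depend on $\phi$, $H$ and $K$, but it does not change during the run. In the lower bounds, the environment is chosen after the representation.

### 3.3 GREEDY-LSVI

**Algorithm 1: GREEDY-LSVI with representation $(\psi,q,\lambda)$**

For $k=1,\dots,K$:

1. Set $\widehat V_{k,H+1}=0$. For $h=H,\dots,1$, use all available stage-$h$ samples $(S_i,A_i,R_i,S_i')$ to compute
$$\widehat w_{k,h}=\arg\min_w\ \lambda\|w\|^2+\sum_i\Big(q_h(S_i,A_i)+\langle\psi_h(S_i,A_i),w\rangle-R_i-\widehat V_{k,h+1}(S_i')\Big)^2.$$
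Put $\widehat Q_{k,h}=q_h+\langle\psi_h,\widehat w_{k,h}\rangle$ and $\widehat V_{k,h}(s)=\max_a\widehat Q_{k,h}(s,a)$.
2. Play one episode greedily with respect to $\widehat Q_k$, breaking ties by a fixed order on $\mathcal A$.

The choice $\psi=\phi$ and $q=0$ gives the algorithm of Saravanan & Salla (2026).

## 4 Decoys for the regression

In Sections 4 and 5, the horizon is one and each state has two actions.

**Features and rewards.** Let $\mathcal X$ be a finite subset of the unit ball of $\mathbb R^p$, and let $d=p+4$. Each $x\in\mathcal X$ gives a *risky* feature $(x,1,0,0,0)/\sqrt2$, which we also denote by $x$. The last three coordinate vectors $u_0,u_1,u_2$ are *reference* features.

A mean reward $f$ is *valid* if $f(x)=\alpha+\langle\theta,x\rangle$ on $\mathcal X$, with $\|\theta\|_2\le1/10$ and

$$\alpha,\ f(u_0),\ f(u_1),\ f(u_2)\in[1/4,3/4].$$

Every valid $f$ takes values in $[0,1]$ and satisfies (1).

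**Designs and fits.** An *option* is an input of the representation: a state–action pair in general, or a feature vector in the feature-based case. A *design* $(n,y)$ assigns a real weight $n(z)\ge0$ and a label $y(z)$ to each option $z$. Its *size* is $\sum_z\lceil n(z)\rceil$. Its *fit* is $F=q+\langle\psi,w\rangle$, where $w$ minimizes

$$\lambda\|w\|^2+\sum_z n(z)\big(F(z)-y(z)\big)^2.$$

When $n$ records sample counts and $y$ records average rewards, $F$ is the function used by Algorithm 1.

**Lemma 4.1 (Structure of ridge fits)**

1. *If $(n,y)$ has fit $F$, and a design $(n',y')$ satisfies $n'(F-y')=n(F-y)$ at every option, then $(n',y')$ also has fit $F$.*
2. *Fix a base design with fit $F_0$. There is a positive semidefinite matrix $\kappa$ such that, after adding weights $n$ with labels $y$, the new fit is the unique $F$ satisfying*
$$F=F_0-\kappa\nu,\qquad \nu=n(F-y).$$
3. *With everything else fixed, each difference $F(a)-F(b)$ is monotone in $n(z)$ and affine in $y(z)$. The fit is continuous in $n(z)$, and the sign of $F(z)-y(z)$ does not depend on $n(z)$.*

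Part 1 produces our decoys. They are environments that yield the same *fit* from a different amount of data, even though their reward laws differ.

**Definition 4.2 (Trap)** *Let $\varepsilon>0$ and let $T\ge1$ be an integer. An $(\varepsilon,T)$-trap consists of a state with options $a$ and $b$, a valid $f$, and a design $(n,y)$ such that:*

1. *$f(b)\ge f(a)+\varepsilon$, but the fit selects $a$ in that state;*
2. *$n(a)\ge T$;*
3. *$y=f$ at every option other than $b$;*
4. *either $y(b)=f(b)$, or both $y(b)$ and $f(b)$ lie within $1/(20\sqrt m)$ of $1/2$ for some integer $m\ge\max\{1,n(b)\}$.*

The last condition permits a label error at $b$ that sampling noise could explain. The *size* of a trap is the size of its design. Although traps may have fractional weights, they cause regret in actual runs.

**Lemma 4.3 (Traps cause regret)** *Given an $(\varepsilon,T)$-trap of size $W$, there are reward laws with means $f$ and a warm start of at most $W$ samples after which $T$ consecutive visits to the trap's state incur expected regret at least $\varepsilon T/25$.*

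Both lemmas are proved in Appendix A.

## 5 Geometric constraints on trap-free representations

We now show that a representation without traps must learn slowly.

### 5.1 Points in convex position

Call $x_1,\dots,x_N$ *$\gamma$-exposed*, with $\gamma\in(0,1]$, if there are unit vectors $\theta_j$ such that

$$\langle\theta_j,x_j-x_i\rangle\ge\gamma\qquad\text{for all }i\ne j.$$

Let state $s_j$ offer a risky option $z_j$ with feature $x_j$ and a safe option $v_j$ with feature $u_0$. Let $N_0$ be the number of distinct safe options. Thus $N_0=N$ in general and $N_0=1$ in the feature-based case.

Fix $0<\varepsilon\le\gamma/20$. Give the reference features mean $1/2$ and define

$$f_0(x)=\tfrac12-\varepsilon,\qquad f_j(x)=\tfrac12+\varepsilon+\tfrac{2\varepsilon}{\gamma}\langle\theta_j,x-x_j\rangle. \tag{2}$$

These functions are valid, and $f_j(x_i)\le f_0(x_i)$ for $i\ne j$. The *flat run* has deterministic rewards $f_0$ and a warm start of $K$ samples of each distinct safe option.

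**Theorem 5.1 (No generalization outside the convex hull)** *Suppose the representation has no $(\varepsilon,K)$-trap of size at most $(N_0+2)K$. Let $m=\lfloor(20\varepsilon)^{-2}\rfloor$. In the flat run, for any sequence of $K$ states, the learner plays the risky option on the first $m+1$ visits to every state.*

**Proof.** For a fit $F$, write $e_i=F(z_i)-f_0(x_i)$. We use the following relabeling.

$(\ast)$ Suppose $e_i\ge0$ for all $i\ne j$. At each such $z_i$, replace the label by $f_j(x_i)$ and the weight by

$$n(z_i)\,\frac{e_i}{F(z_i)-f_j(x_i)}\ \le\ n(z_i),$$

taking the weight to be zero if $e_i=0$. By Lemma 4.1(1), the fit is unchanged.

All designs below have size at most $(N_0+2)K$.

*Step 1: after the warm start, every $e_j$ is positive.* Add weight $K$ at $z_j$ with label $f_0(x_j)$. The resulting fit selects $v_j$ in $s_j$, since otherwise we have a trap under $f_0$.

If $e_j\le0$ before this addition, then $e_j\le0$ afterwards, by Lemma 4.1(3). Relabel $z_j$ by $f_j(x_j)$ and give it weight $Ke_j/(e_j-2\varepsilon)\in[0,K]$. The fit is unchanged and still selects $v_j$. This is a trap under $f_j$, a contradiction.

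*Step 2: every $e_j$ stays positive.* Interpolate the run by raising one weight continuously in each episode. Suppose that some $e_j$ reaches zero, and consider the first such moment. All other $e_i$ are then nonnegative.

If the fit selects $z_j$ in $s_j$, reset $n(z_j)$ to $K$. This does not change the fit, because $e_j=0$, and it gives a trap under $f_0$. If the fit selects $v_j$, reset $n(z_j)$ to zero and apply $(\ast)$. This gives a trap under $f_j$. Both cases are impossible.

*Step 3: no early rejection.* Suppose the learner selects $v_j$ while $n(z_j)\le m$. By Step 2 we may apply $(\ast)$, keeping the weight and label of $z_j$ unchanged. That label and $f_j(x_j)$ both lie within $\varepsilon\le1/(20\sqrt m)$ of $1/2$. We again have a trap under $f_j$, a contradiction. ■

### 5.2 Separated points

Interior points cannot be exposed by an affine function, so Theorem 5.1 does not count them. We reach them by using the linearity in Lemma 4.1(2).

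Let the representation be feature-based, and let the states be all ordered pairs of features. Suppose $\mathcal X$ has $N\le T$ points at pairwise $\ell_\infty$-distance at least $\delta\in(0,1]$. Put

$$\Gamma=\frac{\delta}{20},\qquad \varepsilon=\min\Big\{\frac{\delta}{120p},\ \frac1{256}\sqrt{\frac{\delta N}{T}}\Big\}. \tag{3}$$

The flat run now has deterministic rewards $1/2-\varepsilon$ on $\mathcal X$. The rewards of $u_0,u_1,u_2$ are $1/2$, $1/2+3\varepsilon$ and $1/2+\Gamma$. The run begins with $3T$ samples of each reference feature.

**Theorem 5.2 (Separated sets must be explored)** *Suppose there is no $(\varepsilon,T)$-trap of size at most $12T$. Then the flat run can be continued by $\lceil T/6\rceil$ states of the form $(u_0,x)$ so that the learner plays the risky option in every one of them.*

The proof is in Appendix B. The idea is to slice $\mathcal X$ into thin slabs along each coordinate. If the learner rejects a slab quickly, there is a fit that is low on that slab and high away from it. Averaging these fits over the $p$ slabs through a point gives a fit that is low only at that point. For some point, the average is a trap.

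## 6 Regret consequences for GREEDY-LSVI

### 6.1 Failure: lower bounds for all representations

**Theorem 6.1 (Warm start, arbitrary representation)** *Let $x_1,\dots,x_N$ be $\gamma$-exposed, and let $H,K\ge1$. Use the features of Section 5.1 at stage $H$ and the constant feature $u_0$ at earlier stages. For every representation, there is an environment with i.i.d. initial states and a warm start of at most $(N+2)K$ samples such that*

$$\mathrm{Reg}(K)\ge\tfrac1{500}\min\big\{\gamma K,\ \sqrt{NK}\big\}.$$

*For feature-based representations, $3K$ warm-start samples suffice.*

**Theorem 6.2 (No warm start, feature-based representation)** *Let $H=1$ and $K\ge13$. Let $\mathcal X$ consist of $N$ points in the unit ball of $\mathbb R^p$ at pairwise $\ell_\infty$-distance at least $\delta\in(0,1]$, and use the states of Section 5.2. For every feature-based representation, there is an environment with no warm start and adversarial initial states such that*

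$$\mathrm{Reg}(K)\ge c\min\big\{\delta K/p,\ \sqrt{\delta NK}\big\}.$$

### 6.2 Success: state aggregation

**Theorem 6.3 (Aggregation with optimistic initial values)** *Partition the feature vectors into $N$ cells of Euclidean diameter at most $\delta$. Let $\psi_h$ be the one-hot encoding of the cell, and set $q_h=2(H-h+1)$ and $\lambda=\lceil\sqrt{K/N}\,\rceil$. In every environment with $W$ warm-start samples,*

$$\mathrm{Reg}(K)\le C\big(H^4L^3\sqrt{NK}+H^3\sqrt d\,\delta K\big),\qquad L=\log\big(4H(K+W)\big).$$

No diversity or self-identifiability assumption is needed.

### 6.3 The best achievable rates

**Corollary 6.4**

1. *For the features of Theorem 6.1 and $K\ge N/\gamma^2$, consider the worst case over environments with at most $(N+2)K$ warm-start samples. The best representation has regret $\sqrt{NK}$, up to a factor $O(H^4\log^3(4HK))$.*

2. *For $d\ge6$ and all $H,K$, there is a $d$-dimensional feature map on which every representation has regret at least $10^{-3}K^{1-2/(d-1)}$ in some environment with a warm start and i.i.d. initial states. This is at least $K/4000$ when $K\le2^{d-1}$.*

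3. *Let $H=1$, $d\ge5$ and $K\ge13$. Let $R^\star$ be the infimum, over feature-based representations on the unit ball, of the worst-case regret with no warm start and adversarial initial states. Then*
$$c\,d^{-3/2}K^{1-\frac1{d-3}}\ \le\ R^\star\ \le\ C\sqrt d\,(\log K)^3K^{1-\frac1{d+2}}.$$

## 7 Discussion and implications

Once the representation may be chosen, decoys no longer force linear regret in linear MDPs: for fixed $d$ and $H$, Theorem 6.3 gives a sublinear bound on every instance. The cost is the dependence on dimension. Under either lower-bound protocol, GREEDY-LSVI pays a nonparametric rate on a parametric problem.

The proofs also explain what an explicit bonus contributes. A confidence width depends on sample counts separately from residuals, so the relabeling in Lemma 4.1(1) changes it. Initial values influence the fit through an equation that contains only their product.

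The results have the following limits.

- Neither lower bound applies when there is no warm start and the initial states are i.i.d., which is the protocol of Saravanan & Salla (2026). Theorem 6.3 does apply there.
- The lower bounds do not cover representations that change during the run, random representations hidden from the adversary, or nonquadratic penalties.
- The upper bound needs linear transitions, which is stronger than Bellman completeness.
- For general separated sets, the square-root terms in Theorems 6.2 and 6.3 differ by a factor $\sqrt\delta$, which we have not removed.

## 8 Conclusion

No fixed choice of features, ridge penalty and initial values makes GREEDY-LSVI efficient on all linear MDPs under arbitrary warm starts. For feature-based choices, the same holds at horizon one under adversarial initial states. In both settings, optimistically initialized state aggregation is close to the best that the algorithm can do.

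## A Proofs for Section 4

**Proof of Lemma 4.1.** The objective is strongly convex. Its minimizer is the unique solution of

$$\lambda w=-\sum_z n(z)\big(F(z)-y(z)\big)\psi(z).$$

This proves part 1.

For part 2, let the base design have weights $n_0$ and minimizer $w_0$. Put $V=\lambda I+\sum_z n_0(z)\,\psi(z)\otimes\psi(z)$. The base objective equals $\langle w-w_0,V(w-w_0)\rangle$ plus a constant. After the new data are added, stationarity is equivalent to

$$w=w_0-V^{-1}\sum_z\nu(z)\psi(z),\qquad\nu=n(F-y).$$

This gives the claim with $\kappa(z,z')=\langle\psi(z),V^{-1}\psi(z')\rangle$. Any solution $F$ defines a stationary $w$ by this formula, so it is unique.

For part 3, take the base design to have $n(z)=0$. Solving the equation of part 2 gives

$$F=F_0-\kappa(\cdot,z)\,\frac{n(z)\big(F_0(z)-y(z)\big)}{1+n(z)\kappa(z,z)},\qquad F(z)-y(z)=\frac{F_0(z)-y(z)}{1+n(z)\kappa(z,z)}.$$

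All the assertions follow. ■

**Proof of Lemma 4.3.** Increasing $F(a)-F(b)$ preserves the selection of $a$. By Lemma 4.1(3), we can therefore round the weights up or down, one at a time, so that $a$ remains selected. The rounded weights sum to at most $W$. They satisfy $n(a)\ge T$, and also $n(b)\le m$ when the second alternative of Definition 4.2(4) applies.

Use deterministic rewards at every option other than $b$. If $n(b)=0$ or $y(b)=f(b)$, do the same at $b$. The samples then reproduce the fit exactly.

Otherwise give $b$ Bernoulli rewards, and let $\bar Y$ be the average of its $n=n(b)$ samples. Since $F(a)-F(b)$ is affine in $\bar Y$, option $a$ is selected throughout one of the events $\{\bar Y\le y(b)\}$ and $\{\bar Y\ge y(b)\}$.

Both events have probability at least $0.09$. To see this, first take the mean to be $1/2$. Then $Z=2\sqrt n(\bar Y-1/2)$ is symmetric, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The Paley–Zygmund inequality gives

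$$\mathbb P(Z\le-0.1)=\mathbb P(Z\ge0.1)\ge0.99^2/6>0.163.$$

These events imply $\bar Y\le y(b)$ and $\bar Y\ge y(b)$, respectively. By Pinsker's inequality, changing the mean to $f(b)$ changes probabilities by at most $\sqrt{2n}\,|f(b)-1/2|<0.071$.

Fix a value of $\bar Y$ at which $a$ is selected. By monotonicity in the weight of $a$, it is selected for all weights in $[n(a),n(a)+T]$ or for all weights in $[n(a)-T,n(a)]$. One of these two intervals works with probability at least $0.045$.

Use the left endpoint of that interval as the warm-start count of $a$. With probability at least $0.045>1/25$, the learner plays $a$ on all $T$ visits and loses at least $\varepsilon$ each time. ■

## B Proof of Theorem 5.2

Subtract $1/2$ from all rewards and from $q$, which does not affect any decision. The reference labels become $0$, $3\varepsilon$ and $\Gamma$. By (3), $\Gamma\ge6p\varepsilon$.

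Take the $9T$ reference samples as the base design in Lemma 4.1(2). For a vector $\nu$ on $\mathcal X$, write $F_\nu=F_0-\kappa\nu$. Unless stated otherwise, every $f$ below keeps the reference labels. Every design below puts total weight at most $2T$ on $\mathcal X$, so its size is at most $11T+N\le12T$.

Assume for contradiction that the asserted sequence of states does not exist.

**Step 1: $F_0>\Gamma-\varepsilon$ on $\mathcal X$.** Add weight $T$ at $x$ with label $\Gamma-\varepsilon$. The fit selects $u_2$ in the state $(u_2,x)$, since otherwise there is a trap under $f\equiv\Gamma-\varepsilon$.

If $F_0(x)\le\Gamma-\varepsilon$, the new residual $e$ at $x$ is nonpositive. Relabel $x$ by $\Gamma+\varepsilon$ and give it weight $Te/(e-2\varepsilon)$. This preserves the fit and gives a trap under $f\equiv\Gamma+\varepsilon$, a contradiction.

**Step 2: lower bounds on admissible fits.** Call $\nu\ge0$ *admissible* if $\|\nu\|_1\le\varepsilon T$ and $F_\nu\ge2\varepsilon$ on the support of $\nu$. If $\nu$ is admissible, so is $t\nu$ for $t\in[0,1]$, because $F_{t\nu}=(1-t)F_0+tF_\nu$.

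Let $\nu$ be admissible, and suppose $f\le\varepsilon$ on its support. Add weights $\nu/(F_\nu-f)$ on that support, with labels $f$. These weights sum to at most $T$, and by Lemma 4.1(2) the resulting fit is $F_\nu$.

Let $\ell\in\{0,\Gamma\}$, and let $u$ be the reference feature with label $\ell$. Suppose further that $f(x)=\ell+\varepsilon$, that $f$ is valid, and that $f$ stays valid when lowered by $2\varepsilon$ on $\mathcal X$. We claim that

$$F_\nu(x)>\ell-\varepsilon. \tag{4}$$

If not, Step 1 gives $t\in(0,1]$ with $F_{t\nu}(x)=\ell-\varepsilon$. The point $x$ lies outside the support of $\nu$, since $F_{t\nu}(x)<f(x)$. Consider the state $(u,x)$.

- If $F_{t\nu}$ selects $u$, realize it with labels $f$. This is a trap.
- If $F_{t\nu}$ selects $x$, realize it with labels $f-2\varepsilon$ on $\mathcal X$. The residual at $x$ is zero, so we may give $x$ weight $T$. This is also a trap.

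This proves (4).

For each coordinate, divide $[-1,1]$ into at most $5/\delta$ intervals of length at most $\delta/2$. This partitions $\mathcal X$ into *slabs*. Let $A_j(x)$ be the slab containing $x$ for coordinate $j$.

Taking $f\equiv\varepsilon$ in (4) shows that every admissible $\nu$ satisfies

$$F_\nu>-\varepsilon\quad\text{on }\mathcal X. \tag{5}$$

Now let $\nu$ be admissible and supported on $A_j(x)$, and let $|x'_j-x_j|\ge\delta$. For the appropriate sign, the function $f(z)=\Gamma+\varepsilon\pm(z_j-x'_j)/10$ is at most $\varepsilon$ on that slab. Hence

$$F_\nu(x')>\Gamma-\varepsilon. \tag{6}$$

**Step 3: each slab $A$ supports an admissible $\nu_A$ with $F_{\nu_A}\le2\varepsilon$ on $A$.** Start the flat run. As long as the learner would select some $x\in A$ in the state $(u_0,x)$, present that state. By assumption, this stops after fewer than $T/6$ episodes.

Let $n$ be the resulting counts on $A$, and let $F$ be the final fit. Then $F\le F(u_0)$ on $A$.

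If $F(u_0)\ge\varepsilon$, relabel $u_0$ by $-2\varepsilon$ and give it weight

$$\frac{3T\,F(u_0)}{F(u_0)+2\varepsilon}\in[T,3T].$$

The fit is unchanged, and it selects $u_0$ over options that are now better by $\varepsilon$. This is a trap. Therefore $F<\varepsilon$ on $A$.

Put $r=F+\varepsilon$ and $\sigma=nr$, so that $F=F_\sigma$. The vector $\sigma$ may have negative entries, and we now replace it by a nonnegative one. Let $\nu$ maximize

$$\langle\nu,F_0-2\varepsilon\rangle-\tfrac12\nu^\top\kappa\nu$$

over all $\nu\ge0$ supported on $A$ with $\|\nu\|_1\le\varepsilon T$. The gradient of this objective is $F_\nu-2\varepsilon$. The optimality conditions give $\Lambda\ge2\varepsilon$ such that $F_\nu\le\Lambda$ on $A$, with equality on the support of $\nu$. Moreover, $\Lambda=2\varepsilon$ unless $\|\nu\|_1=\varepsilon T$.

Thus $\nu$ is admissible. By (5), the function $r^*=F_\nu+\varepsilon$ takes values in $[0,\Lambda+\varepsilon]$ on $A$.

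Since $\kappa\succeq0$, we have $\langle\nu-\sigma,F_\nu-F_\sigma\rangle\le0$. Consequently,

$$(\Lambda-\varepsilon)\|\nu\|_1\le\langle\nu,F_\nu-F\rangle\le\sum_{x\in A}n(x)r(x)\big(r^*(x)-r(x)\big)\le2\varepsilon(\Lambda+\varepsilon)\sum_{x\in A}n(x).$$

In the last inequality, terms with $r(x)\le0$ are nonpositive, and the other terms have $r(x)<2\varepsilon$.

Since $(\Lambda+\varepsilon)/(\Lambda-\varepsilon)\le3$, we obtain $\|\nu\|_1<\varepsilon T$. Hence $\Lambda=2\varepsilon$, and we set $\nu_A=\nu$.

**Step 4: averaging isolates a point.** Fix $x\in\mathcal X$, and put

$$\bar\nu_x=\frac1p\sum_{j=1}^p\nu_{A_j(x)},\qquad\bar F=F_{\bar\nu_x}=\frac1p\sum_{j=1}^pF_{\nu_{A_j(x)}}.$$

Every $x'\ne x$ differs from $x$ by at least $\delta$ in some coordinate. Step 3, (5) and (6) therefore give

$$-\varepsilon<\bar F(x)\le2\varepsilon,\qquad\bar F(x')>\Gamma/p-\varepsilon\ge5\varepsilon\quad(x'\ne x).$$

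For any constant $f\le4\varepsilon$, the entries of $\bar\nu_x$ away from $x$ can be realized with labels $f$ and weights $\bar\nu_x/(\bar F-f)$. These weights sum to at most $T$.

Suppose $\bar F$ selects $x$ in the state $(u_1,x)$. Take

$$f\equiv\bar F(x)-\bar\nu_x(x)/T\in(-2\varepsilon,2\varepsilon],$$

and give $x$ weight $T$. This realizes $\bar F$. It is a trap, because $u_1$ has mean $3\varepsilon$.

So $\bar F$ selects $u_1$. Now take $f\equiv4\varepsilon$, and give $x$ the label $-2\varepsilon$ and the weight

$$\frac{\bar\nu_x(x)}{\bar F(x)+2\varepsilon}\le\frac{\bar\nu_x(x)}{\varepsilon}.$$

This also realizes $\bar F$. Let $m=\lfloor(80\varepsilon)^{-2}\rfloor\ge1$. If $\bar\nu_x(x)\le\varepsilon m$, Definition 4.2(4) holds and we have a trap. Hence $\bar\nu_x(x)>\varepsilon m$ for every $x$.

**Step 5: counting.** Summing over $x$ gives

$$N\varepsilon m<\sum_{x\in\mathcal X}\bar\nu_x(x)=\frac1p\sum_{j=1}^p\ \sum_{\text{slabs }A\text{ for coordinate }j}\|\nu_A\|_1\le\frac{5\varepsilon T}{\delta}.$$

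However, (3) gives $m\ge\frac12(80\varepsilon)^{-2}>5T/(\delta N)$. This is a contradiction. ■

## C Proofs of the lower bounds

**Proof of Theorem 6.1.** First let $H=1$, and put $\varepsilon=\frac1{20}\min\{\gamma,\sqrt{N/K}\}$.

Suppose there is an $(\varepsilon,K)$-trap of size at most $(N_0+2)K$. Let $\mu$ be the point mass at its state. Lemma 4.3 gives regret at least $\varepsilon K/25$, as required.

Otherwise use the flat run with uniform $\mu$. Since $m+1>K/N$, at most $(k-1)N/K$ states have been visited $m+1$ times before episode $k$. By Theorem 5.1, the risky option is played in episode $k$ with probability at least $1-(k-1)/K$. The regret is therefore at least $\varepsilon K/2$.

For $H>1$, give the earlier stages zero reward and let each of their transitions have law $\mu$. This satisfies (1) with $\omega_h(s')=\mu(s')u_0$. The last-stage regression does not involve earlier fits, so the argument applies unchanged. ■

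**Proof of Theorem 6.2.** Let $T=\lfloor K/13\rfloor$. Keep $\min\{N,T\}$ points of $\mathcal X$, and define $\varepsilon$ by (3) for this subset.

The state $(z,z)$ produces a sample of $z$ with no regret. Any warm start can therefore be generated by a fixed sequence of initial states. Such states also fill any unused episodes.

If there is an $(\varepsilon,T)$-trap of size at most $12T$, Lemma 4.3 gives regret at least $\varepsilon T/25$ within $13T$ episodes. Otherwise Theorem 5.2 gives regret at least $\varepsilon T/6$. Its run is deterministic, so its states can be fixed in advance.

If no point was discarded, the stated bound follows from (3) and $T\ge K/26$. If points were discarded, then $\varepsilon\ge\delta/(256p)$, and it follows as well. ■

## D Proof of the upper bound

We prove Theorem 6.3. Put $\eta=\sqrt d\,\delta$. We may assume $N\le K$ and $\eta\le1$, since the bound is otherwise trivial. Write

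$$M=K+W,\qquad\zeta=H^2\eta+H^3L/\lambda.$$

By (1), two pairs in the same cell have mean rewards within $\eta$ and transition laws within $\eta$ in $\ell_1$. Their $Q_h^\star$-values are therefore within $H\eta$.

Number the samples of cell $B$ at stage $h$ in order of arrival, with the warm start first. If $n$ of them are available before episode $k$, then

$$\widehat Q_{k,h}(B)=\frac{\lambda q_h+\sum_{i\le n}\big(R_i+\widehat V_{k,h+1}(S_i')\big)}{\lambda+n}. \tag{7}$$

By backward induction, this lies in $[0,q_h]\subseteq[0,2H]$.

**Coupling and concentration.** For each stage $h$ and each cell $B$ used at that stage, let $\bar P_{h,B}$ be the transition law of a fixed pair in the cell. Draw independent sequences $\bar S_{h,B,1},\bar S_{h,B,2},\dots$, each i.i.d. from $\bar P_{h,B}$. Generate the $i$th next state of the cell by maximal coupling with $\bar S_{h,B,i}$. Given the past, the two differ with probability at most $\eta$.

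Let $\xi_i=R_i+V^\star_{h+1}(S_i')-Q_h^\star(S_i,A_i)$. Apply Azuma's inequality, the martingale Chernoff bound, and a union bound. With probability at least $1-1/(2K)$, for all $h$, $B$ and $n$,

$$\Big|\sum_{i\le n}\xi_i\Big|\le CH\sqrt{nL}\le\lambda+\frac{CH^2Ln}{\lambda},\qquad\#\{i\le n:S_i'\ne\bar S_{h,B,i}\}\le2\eta n+CL. \tag{8}$$

**Lemma D.1 (Approximate optimism)** *On the event (8), $\widehat V_{k,h}\ge V_h^\star-C\zeta$ for all $k$ and $h$. Moreover, with $G_k=(\widehat V_{k,h+1}-V^\star_{h+1})_+$, every $(s,a)$ in cell $B$ satisfies*

$$(\widehat Q_{k,h}-Q_h^\star)(s,a)\le\frac{3H\lambda}{\lambda+n}+C\zeta+\frac1{\lambda+n}\sum_{i\le n}G_k(S_i'). \tag{9}$$

**Proof.** By (7), the product $(\lambda+n)(\widehat Q_{k,h}-Q_h^\star)(s,a)$ equals

$$\lambda\big(q_h-Q_h^\star(s,a)\big)+\sum_{i\le n}\Big[\xi_i+Q_h^\star(S_i,A_i)-Q_h^\star(s,a)+(\widehat V_{k,h+1}-V^\star_{h+1})(S_i')\Big].$$

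The first term lies in $[\lambda,2H\lambda]$. Together with (8), this gives (9). It also shows that underestimation grows by at most $C(H\eta+H^2L/\lambda)=C\zeta/H$ per stage. Backward induction gives the first claim. ■

The last sum in (9) requires care, because $G_k$ depends on the same data.

**Lemma D.2 (Propagation of overestimates)** *With probability at least $1-1/K$, (8) holds and, for every $h$,*

$$\sum_{k=1}^K(\widehat Q_{k,h}-Q_h^\star)(S_{k,h},A_{k,h})\le\Big(1+\frac1H\Big)\sum_{k=1}^KP_h(\widehat V_{k,h+1}-V^\star_{h+1})(S_{k,h},A_{k,h})+\Xi,$$

*where $\Xi=C(H^3N\lambda L^3+K\zeta)$.*

**Proof.** *Profiles.* Define $g_0=0$ and $g_{j+1}=g_j+\lceil(\lambda+g_j)/\lambda\rceil$. Then

$$\frac1\lambda\le\frac{g_{j+1}-g_j}{\lambda+g_j}\le\frac2\lambda.$$

Hence there are $J\le C\lambda L$ grid points $g_j\le M$, and we use only these.

The *profile* of a run records two numbers for each $(h,B,j)$. The first is the earliest episode before which the cell has at least $g_j$ samples. The second is the integer part of the sum of its first $g_j$ rewards. If the count is never reached, the profile records that fact. The logarithm of the number of possible profiles is at most $CHN\lambda L^2$.

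*Surrogate values.* For any possible profile, define $\widetilde Q_{k,h}$ and $\widetilde V_{k,h}$ by the recursion (7) with three changes: round $n$ down to the grid, use the recorded reward sum, and replace $S_i'$ by $\bar S_{h,B,i}$. These functions lie in $[0,2H]$. For a fixed profile, $\widetilde V_{k,h+1}$ depends only on the auxiliary sequences of stages after $h$.

For the realized profile, on the event (8), the three changes alter (7) by at most $4H/\lambda$, $1/\lambda$ and $2H(2\eta+CL/\lambda)$, respectively. Backward induction gives

$$\|\widetilde V_{k,h}-\widehat V_{k,h}\|_\infty\le C\zeta. \tag{10}$$

*A uniform bound.* Fix $h$ and a profile. Put $\widetilde G_k=(\widetilde V_{k,h+1}-V^\star_{h+1})_+$ for $k\ge1$, and $\widetilde G_0=0$. Define

$$D_{B,j}(k)=\frac1{\lambda+g_j}\sum_{i\le g_j}\Big[\widetilde G_k(\bar S_{h,B,i})-\Big(1+\frac1H\Big)\bar P_{h,B}\widetilde G_k\Big].$$

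Fix a choice $k(B,j)\in\{0,\dots,K\}$ for each $(B,j)$. Condition on the auxiliary sequences of later stages. The variables

$$X_{B,i}=\sum_{j:\,g_j\ge i}\frac{g_{j+1}-g_j}{\lambda+g_j}\,\widetilde G_{k(B,j)}(\bar S_{h,B,i})$$

are then independent and lie in $[0,b]$, where $b=4HJ/\lambda\le CHL$. Also,

$$\sum_{B,j}(g_{j+1}-g_j)D_{B,j}(k(B,j))=\sum_{B,i}\Big[X_{B,i}-\Big(1+\frac1H\Big)\mathbb EX_{B,i}\Big].$$

For $X\in[0,b]$ and $t=1/H$, convexity gives $\mathbb Ee^{tX/b}\le\exp\big((t+t^2)\mathbb EX/b\big)$. The right side above therefore exceeds $Hbx$ with probability at most $e^{-x}$.

Take $x=CHN\lambda L^2$, and apply a union bound over stages, profiles and the $(K+1)^{NJ}$ choices. With probability at least $1-1/(2K)$, all stages and profiles satisfy

$$\sum_{B,j}(g_{j+1}-g_j)\max_{0\le k\le K}D_{B,j}(k)\le CH^3N\lambda L^3. \tag{11}$$

*Summation.* Suppose episode $k$ visits cell $B$ at stage $h$ with prior count $n\in[g_j,g_{j+1})$. By (8), (10) and the grid spacing,

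$$\frac1{\lambda+n}\sum_{i\le n}G_k(S_i')\le D_{B,j}(k)+\Big(1+\frac1H\Big)\bar P_{h,B}\widetilde G_k+C\zeta.$$

By (10), Lemma D.1 and the closeness of transition laws within a cell,

$$\bar P_{h,B}\widetilde G_k\le P_h(\widehat V_{k,h+1}-V^\star_{h+1})(S_{k,h},A_{k,h})+C\zeta.$$

At most $g_{j+1}-g_j$ episodes share a pair $(B,j)$, and each maximum in (11) is nonnegative. So (11) bounds the sum of the $D$-terms. The first term in (9) sums to at most $CH\lambda NL$. Summing (9) over $k$ completes the proof. ■

**Proof of Theorem 6.3.** Let $U_h=\mathbb E\sum_k(\widehat V_{k,h}-V_h^{\pi^k})(S_{k,h})$. Greediness gives

$$(\widehat V_{k,h}-V_h^{\pi^k})(S_{k,h})=\Big[\widehat Q_{k,h}-Q_h^\star+P_h\big(V^\star_{h+1}-V^{\pi^k}_{h+1}\big)\Big](S_{k,h},A_{k,h}).$$

The failure event of Lemma D.2 contributes at most $CH$ in expectation. Since $V^\star\ge V^{\pi^k}$, that lemma yields

$$U_h\le(1+1/H)U_{h+1}+C\Xi,\qquad U_{H+1}=0.$$

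Thus $U_1\le CH\Xi$. By Lemma D.1,

$$\mathrm{Reg}(K)\le U_1+CK\zeta+CH\le C\big(H^4N\lambda L^3+H^4LK/\lambda+H^3\eta K\big).$$

Finally, use $\sqrt{K/N}\le\lambda\le2\sqrt{K/N}$. ■

## E Proof of Corollary 6.4

**Part 1.** The lower bound is Theorem 6.1. For the upper bound, apply Theorem 6.3 with $N+1$ singleton cells and $\delta=0$. Here $N\le K$, so $L=O(\log(4HK))$.

**Part 2.** Let $p=d-4$ and $\rho=K^{-1/(p+3)}$. Take a maximal $\rho$-separated subset of the unit sphere in $\mathbb R^p$. The caps of chordal radius $\rho$ around its points cover the sphere, and each has normalized area at most $\rho^{p-1}$. Hence $N\ge\rho^{-(p-1)}$.

The points are $(\rho^2/2)$-exposed with $\theta_j=x_j$. Theorem 6.1 gives regret at least $10^{-3}K^{1-2/(p+3)}$.

**Part 3.** For the lower bound, let $p=d-4$. Take a grid of spacing $\delta=K^{-1/(p+1)}/\sqrt p$ in the cube $[-p^{-1/2},p^{-1/2}]^p$. It has at least $K^{p/(p+1)}$ points, so Theorem 6.2 gives regret at least $cp^{-3/2}K^{p/(p+1)}$.

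For the upper bound, put $\delta=5K^{-1/(d+2)}$. If $\delta>1$, the bound is trivial. Otherwise the unit ball has a partition into at most $(5/\delta)^d=K^{d/(d+2)}$ cells of diameter at most $\delta$. Apply Theorem 6.3. ■
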